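# One Private Release for Every Test: The Price of Not Knowing the Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clipped divergence $D_\varepsilon(P,Q)$ of Asi, Duchi, Haque, Li and Ruan (2024) measures how well an $\varepsilon$-differentially private mechanism designed for the pair $P,Q$ can tell them apart. We ask how well one mechanism can do for all pairs of a family at once. For $m$ distributions and error probability $\beta$, let $L=\log(m/\beta)$ and $\lambda=\min\{1,\varepsilon\sqrt{L/\log(1/\beta)}\}$. From $n$ samples of $P$, we construct an $\varepsilon$-private confidence set that covers $P$ and excludes each $Q$ with $D_\lambda(P,Q)\gtrsim L/n$. This is optimal in the worst case over families whenever $n\varepsilon^2\le m^{1/8}$. The right clipping level is therefore larger than $\varepsilon$, and at constant $\beta$ the privacy cost in total variation falls from $\log m$ to $\sqrt{\log m}$. For every regular $d$-dimensional family, we determine the high-privacy sample complexity up to universal constants, and it grows as $\sqrt d$. Finally, we convert robust estimators into private confidence sets with overhead $\sqrt d$, without any bound on the parameter range.

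## 1. Introduction

Instance-optimality in private estimation is measured against a two-point benchmark. The local minimax risk at $P$ is the risk of the best private algorithm that is told that the data come from $P$ or from one hardest alternative $Q$. Building on the private tests of Canonne et al. (2019), Asi et al. (2024) express this benchmark through

$$D_\varepsilon(P,Q)=\int (p-q)\Big[\log\frac pq\Big]_{-\varepsilon}^{\varepsilon},$$

where $[x]_a^b$ is the point of $[a,b]$ nearest to $x$. An $\varepsilon$-private test of $P$ against $Q$ needs $\Theta(1/D_\varepsilon(P,Q))$ samples. Their T-mechanism is told only a family of $m$ distributions. It finds the truth to accuracy $\log m/n$ in $D_\varepsilon$, which is a factor $\log m$ from the benchmark. For a parametric family, this factor is at least of the order of the dimension.

The benchmark reveals the pair to two parties: the curator, who runs the mechanism, and the analyst, who reads its output. These are often different people. A curator publishes once, and each analyst brings hypotheses of their own. This suggests a question about $D_\varepsilon$.

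> *How much of $D_\varepsilon$ can a single private release retain, simultaneously for every pair in the family?*

Without privacy nothing is lost, because the curator can publish the data. With privacy, the obvious approach is to publish an estimate and pay the factor $\log m$. We show that this is suboptimal, and we determine the correct price.

### 1.1. Our contributions

Throughout, $\varepsilon\in(0,1]$, $\beta\in(0,1/100]$ and $s=\log(1/\beta)$. For a family of $m\ge2$ distributions we write

$$L=\log(m/\beta),\qquad \lambda=\min\big\{1,\ \varepsilon\sqrt{L/s}\big\}.\tag{1}$$

**The optimal rate for one release (Section 4).** We give an $\varepsilon$-DP mechanism that outputs a set of distributions. The set contains the truth $P$ with probability at least $1-2\beta$. It contains any fixed $Q$ with

$$D_\lambda(P,Q)\ge CL/n\tag{2}$$

with probability at most $2\beta$. A ball around the output of the T-mechanism achieves (2) with $D_\varepsilon$ in place of $D_\lambda$, and $D_\lambda$ can exceed $D_\varepsilon$ by a factor of $\sqrt{L/s}$. For alternatives at total variation distance $\alpha$, the sample size improves

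$$\text{from}\quad\frac{L}{\alpha^2}+\frac{L}{\alpha\varepsilon}\qquad\text{to}\qquad\frac{L}{\alpha^2}+\frac{\sqrt{Ls}}{\alpha\varepsilon}.$$

The first bound is what the T-mechanism and private hypothesis selection (Bun et al., 2019) provide. We know of no better bound for general families.

**Matching lower bounds (Section 2).** When $n\varepsilon^2\le m^{1/8}$, condition (2) is necessary in the worst case, whatever the shape of the curve $u\mapsto D_u(P,Q)$. This holds even if the analyst needs only to choose between two known distributions.

**Every regular family (Sections 2 and 3).** In the high-privacy regime, every regular $d$-dimensional family has sample complexity $\Theta\big(\sqrt{s(d+s)}/(\alpha\varepsilon)\big)$, with universal constants. This is the geometric mean of the two-point rate $s/(\alpha\varepsilon)$ and the estimation rate $(d+s)/(\alpha\varepsilon)$.

**Implications to robust estimation (Section 5).** An estimator in $\mathbb R^d$ that tolerates $n\tau$ corruptions yields a private confidence set of comparable resolution once $\varepsilon n\tau\gtrsim\sqrt{s(d+s)}$. The reductions of Asi et al. (2023) and Hopkins et al. (2023) return a point estimate, but for pure privacy they need $\varepsilon n\tau\gtrsim d\log(R/\alpha)+s$ on a parameter set of radius $R$.

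**Related work and sources of ideas.** For linear statistics, a $\sqrt d$ saving is already visible in additive noise mechanisms (Hardt and Talwar, 2010), whose noise in one direction can be much smaller than its norm. General families have no such linear structure.

Our mechanism is a penalized upper envelope of likelihoods. Fitzsimons (2026) uses such envelopes for query release, following the extension theorem of Borgs et al. (2018) and the inverse sensitivity mechanism of Asi and Duchi (2020). We take a clipped envelope of Gaussian process mechanisms (Hall et al., 2013), and we penalize it with the score of Asi et al. (2024), which derives from Birgé (2006).

The factor $\sqrt{\log m}$ has a geometric precedent in the separation theorem of Arora, Rao and Vazirani (2009) and its refinements (Naor et al., 2005; Chang et al., 2024). Those results suggested our rate, although our proofs do not use them. They supply random Lipschitz functions with gaps of order $\alpha/\sqrt{\log m}$. Resolving such gaps by uniform convergence would cost $\log^2m/\alpha^2$ samples, and boosting by repetition would cost a factor $s$ instead of $\sqrt s$.

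All our results concern sample complexity. We do not give an efficient sampler, and we have not optimized constants.

### 1.2. Problem Setting

The data $\mathcal S=(S_1,\dots,S_n)$ are i.i.d. from $P$ on a space $\mathbb S$. Distributions have densities, written in lower case, with respect to a fixed $\sigma$-finite measure. A mechanism $\mathcal A$ is $\varepsilon$-DP if replacing one sample changes the probability of any output event by a factor of at most $e^\varepsilon$ (Dwork et al., 2006). We write $M_P$ for the law of $\mathcal A(\mathcal S)$ when $\mathcal S\sim P^n$. The letters $c,C$ denote positive universal constants.

**Definition 1 (Separation)** *A mechanism $\beta$-separates $P$ and $Q$ if some event $E$ has $M_P(E)\ge1-\beta$ and $M_Q(E)\le\beta$.*

The event may depend on the pair, but the mechanism may not.

**Definition 2 (Accurate confidence set)** *Fix a family $\mathcal P$ and a symmetric relation "far" on it. A mechanism with output $\hat C\subset\mathcal P$ is $\beta$-accurate if, for every $P\in\mathcal P$ and every $Q$ far from $P$,*
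$$\Pr_P[P\in\hat C]\ge1-\beta\qquad\text{and}\qquad\Pr_P[Q\in\hat C]\le\beta.$$

This is the false-coverage criterion of Neyman (1937). It controls each alternative separately and does not require $\hat C$ to have small diameter. An accurate confidence set separates every far pair, through the event $\{P\in\hat C\}$. We prove upper bounds for Definition 2 and lower bounds for the weaker Definition 1.

**Definition 3 (Regular family)** *A family is regular of dimension $d$ and radius $\rho$ if it equals $\{P_h:h\in X,\ \|h\|_1\le\rho\}$, where $X$ is a $d$-dimensional subspace of an $L^1$ space and*
$$\tfrac12\|h-h'\|_1\le\|P_h-P_{h'}\|_{\rm TV}\le2\|h-h'\|_1.$$

Suppose $\vartheta\mapsto p_\vartheta$ is continuously differentiable in $L^1$, with injective derivative $\dot p$ at $\vartheta_0$. Then a neighborhood of $\vartheta_0$ is regular, with $h=\frac12\dot p\,(\vartheta-\vartheta_0)$.

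### 1.3. Preliminaries

**Gaussian kernels.** For any map $\Psi$ from a set $\Theta$ to a Hilbert space, the kernel $\exp(-\|\Psi(a)-\Psi(b)\|^2)$ is positive semidefinite (Schoenberg, 1938). It is therefore the covariance of a centered Gaussian process indexed by $\Theta$.

**Embedding $L^1$.** The map $\Psi_0(f)(x,u)=1\{u\le f(x)\}-1\{u\le0\}$, with $u\in\mathbb R$, satisfies
$$\|\Psi_0(f)-\Psi_0(f')\|_2^2=\|f-f'\|_1.\tag{3}$$

**Concentration.** If $f$ is a $K$-Lipschitz function of a Gaussian vector with identity covariance, then
$$\mathbb Ee^{f-\mathbb Ef}\le e^{K^2/2},\qquad\Pr[f-\mathbb Ef\ge x]\le e^{-x^2/2K^2}\quad(x\ge0).\tag{4}$$
If $f$ is a function of $d$ independent bits and each bit changes it by at most $a$, then
$$\mathbb Ee^{f-\mathbb Ef}\le e^{da^2/8}.\tag{5}$$
See Boucheron et al. (2013, Chapters 5 and 6).

## 2. Lower Bounds for a Single Release

Our first bound starts from any pair that falls short of (2) by a constant factor. It builds a family in which every mechanism fails on some pair that is, up to a constant, at least as easy at every privacy level.

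**Theorem 4** *Let $L,\lambda$ be as in (1), and suppose $n\varepsilon^2\le m^{1/8}$. Let $P_0,P_1$ be any distributions with $D_\lambda(P_0,P_1)\le L/(1000n)$. There is a family $\mathcal P$ of at most $m$ distributions such that every $\varepsilon$-DP mechanism on $n$ samples fails to $\beta$-separate some $P,Q\in\mathcal P$ satisfying*
$$D_u(P,Q)\ge\frac{D_u(P_0,P_1)}{2000}\qquad\text{for all }u\in(0,1].$$

The assumption $n\varepsilon^2\le m^{1/8}$ holds throughout the regime $\varepsilon\le1/\sqrt n$, and it holds for all $\varepsilon$ once $m\ge n^8$. Some such assumption is needed. If the log likelihood ratio of $P_0,P_1$ is bounded by $\varepsilon/m^2$, the curator loses nothing by running all pairwise tests with budget $\varepsilon/m^2$ each.

Our second bound applies to every regular family.

**Theorem 5** *Let $\mathcal P$ be regular of dimension $d$ and radius $\rho\ge8\alpha$. If an $\varepsilon$-DP mechanism $\beta$-separates all $P,Q\in\mathcal P$ with $\|P-Q\|_{\rm TV}\ge\alpha$, then*
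$$n\ge c\,\frac{\sqrt{s(d+s)}}{\alpha\varepsilon}.$$

Both proofs are in Appendix C. Privacy makes the log density of the output a Lipschitz function of the distribution. In high dimension such a function concentrates, so two random members of the family have overlapping output laws.

## 3. Gaussian Envelope Framework

Let $\Theta$ be a parameter set with a map $\Psi$ into a Hilbert space. Let $\mathbb G$ be the law of the centered Gaussian process $(y_a)_{a\in\Theta}$ with covariance $\exp(-\|\Psi(a)-\Psi(b)\|^2)$. We will release a version of this process with a bump of height $t$ near the truth.

Fix a countable set of candidates $\Theta_0\subset\Theta$, a score $T:\Theta_0\times\mathbb S^n\to[0,\infty)$ and a number $\ell\ge s$. Put
$$t=5\sqrt s,\qquad B=25\sqrt\ell,\qquad r=\frac{4tB}{\varepsilon}=\frac{500\sqrt{s\ell}}{\varepsilon}.$$
We use two conditions. The second refers to a particular dataset $\mathcal S$ and point $a^\star\in\Theta$.

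**(C1)** (Stability) Replacing one sample changes each $T(a;\cdot)$ by at most $1$.

**(C2)** (Localization) The set $\mathcal N=\{a\in\Theta_0:T(a;\mathcal S)\le\inf_{a'}T(a';\mathcal S)+r\}$ has at most $e^\ell$ elements, and each satisfies $\|\Psi(a)-\Psi(a^\star)\|\le1/20$.

The mechanism draws $Y$ with density
$$\frac{d\,\mathrm{Law}(Y)}{d\mathbb G}(y)\propto e^{F(y)},\qquad F(y)=\sup_{a\in\Theta_0}\Big\{t\,[y_a]_{-B}^{B}-\frac\varepsilon2T(a;\mathcal S)\Big\},\tag{M.1}$$
and outputs $\hat C=\{a\in\Theta:Y_a\ge t/2\}$.

The saving comes from the supremum. The ordinary exponential mechanism must overcome a sum of $e^\ell$ terms, which takes a penalty of order $\ell$. Here the penalty need only overcome $t$ times a maximum of $e^\ell$ standard Gaussians, which is of order $\sqrt{s\ell}$.

**Theorem 6** *Under (C1), the mechanism (M.1) is $\varepsilon$-DP. If (C2) holds for $\mathcal S$ and $a^\star$, then on input $\mathcal S$,*
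$$\Pr[a^\star\notin\hat C]\le\beta,\qquad\text{and}\qquad\Pr[b\in\hat C]\le\beta\quad\text{whenever }\|\Psi(b)-\Psi(a^\star)\|\ge2.$$

**Proof** The function $F$ is bounded, and replacing one sample changes it by at most $\varepsilon/2$ at every $y$. The numerator and the normalizer of the density each change by a factor of at most $e^{\varepsilon/2}$. This proves privacy.

For accuracy, let $E$ be either $\{y_{a^\star}<t/2\}$ or $\{y_b\ge t/2\}$.

*Step 1: only $\mathcal N$ matters.* Since $\mathcal N$ is finite, the score attains its minimum $T_{\min}$ there. The term of a minimizer in $F$ is at least $-tB-\varepsilon T_{\min}/2$. The term of any $a\notin\mathcal N$ is at most $tB-\varepsilon(T_{\min}+r)/2$, which is the same number. So the supremum may be restricted to $\mathcal N$.

Only the coordinates in $\mathcal N\cup\{a^\star,b\}$ are now involved. Under $\mathbb G$ we may write them as $y_a=\langle z,v_a\rangle$, where $z$ is a finite-dimensional standard Gaussian and the $v_a$ are unit vectors. By (C2) and the choice of $b$,
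$$\|v_a-v_{a^\star}\|^2\le\tfrac1{200}\quad(a\in\mathcal N),\qquad\langle v_b,v_{a^\star}\rangle\le e^{-4}<0.02.$$

*Step 2: the unclipped law.* Define
$$\tilde F=\max_{a\in\mathcal N}\Big\{ty_a-\frac\varepsilon2T(a;\mathcal S)\Big\}=t\langle z,v_{a^\star}\rangle+W(z),$$
and let $\nu$ be the probability measure proportional to $e^{\tilde F}d\mathbb G$. The function $W$ is a maximum of affine functions with gradients $t(v_a-v_{a^\star})$, so it is $t/\sqrt{200}$-Lipschitz. Completing the square gives $d\nu\propto e^Wd\mathbb G^\star$, where $\mathbb G^\star=N(tv_{a^\star},I)$. For any event $A$, Cauchy–Schwarz, (4) and Jensen's inequality give
$$\nu(A)\le\mathbb G^\star(A)^{1/2}\,\frac{(\mathbb E^\star e^{2W})^{1/2}}{\mathbb E^\star e^W}\le\mathbb G^\star(A)^{1/2}\,e^{t^2/200}.\tag{6}$$
Under $\mathbb G^\star$, the variable $y_{a^\star}$ has mean $t$, the variable $y_b$ has mean at most $0.02t$, and both have variance one. Thus $\mathbb G^\star(E)\le e^{-(0.48t)^2/2}\le e^{-t^2/9}$, and
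$$\nu(E)\le e^{-t^2/20}=\beta^{5/4}\le\beta/3.$$

*Step 3: clipping is rare.* Let $G=\{\max_{a\in\mathcal N}|y_a|\le B\}$. The range of $F$ has length at most $2tB$, so the density of $Y$ is at most $e^{2tB}$. As $t\le B/5$,
$$\Pr[Y\notin G]\le2e^{\ell+2tB-B^2/2}\le2e^{-61\ell}\le\beta/3.$$
Also $\mathbb G^\star(G^c)\le2e^{\ell-(B-t)^2/2}\le2e^{-199\ell}$, so (6) gives $\nu(G)\ge1/2$. Since $F=\tilde F$ on $G$,
$$\Pr[Y\in E\cap G]\le\frac{\int_Ee^{\tilde F}d\mathbb G}{\int_Ge^{\tilde F}d\mathbb G}=\frac{\nu(E)}{\nu(G)}\le\frac{2\beta}3.$$
Adding the last two displays completes the proof. ■

### 3.1. Regular families

With the Scheffé score used in the total variation mechanism of Asi et al. (2024), the framework matches Theorem 5.

**Proposition 7** *Let $\mathcal P$ be regular of dimension $d$ and radius $\rho\ge8\alpha$. There is an $\varepsilon$-DP confidence set that is $2\beta$-accurate for pairs at total variation distance at least $\alpha$, provided*
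$$n\ge C\Big(\frac{d\log(\rho/\alpha)+s}{\alpha^2}+\frac{\sqrt{s(d+s)}}{\alpha\varepsilon}\Big).$$

**Proof** Let $\eta=\alpha/14400$, $\Theta=\mathcal P$ and $\ell=4d+s$. Let $\Theta_0$ correspond to a maximal $\eta$-separated subset of the parameter ball, so that $|\Theta_0|\le(3\rho/\eta)^d$. With $\hat P_n$ the empirical distribution, set
$$T(Q;\mathcal S)=n\max_A|\hat P_n(A)-Q(A)|,$$
where $A$ ranges over the sets $\{q'>q''\}$ for $Q',Q''\in\Theta_0$. This score satisfies (C1).

For large $C$ we have $r\le n\eta$. Also, by Hoeffding's inequality and a union bound, $\max_A|\hat P_n(A)-P(A)|\le\eta$ with probability at least $1-\beta$. Assume this event, and pick $P_0\in\Theta_0$ with $\|P-P_0\|_{\rm TV}\le2\eta$. Then $T(Q;\mathcal S)/n$ is within $3\eta$ of $\|Q-P_0\|_{\rm TV}$ for every $Q\in\Theta_0$.

It follows that each $Q\in\mathcal N$ has $\|Q-P_0\|_{\rm TV}\le7\eta$ and $\|Q-P\|_{\rm TV}\le9\eta$. The parameters of these distributions are $\eta$-separated and lie in a ball of radius $14\eta$, so $|\mathcal N|\le29^d\le e^\ell$.

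By (3) we can choose $\Psi$ with $\|\Psi(P)-\Psi(Q)\|^2=\|P-Q\|_{\rm TV}/(3600\eta)$. Then (C2) holds with $a^\star=P$, and far pairs have $\|\Psi(P)-\Psi(Q)\|\ge2$. Apply Theorem 6. ■

Replacing $\beta$ by $\beta/2$ changes only constants. Combining Proposition 7 with Theorem 5 therefore gives the following.

**Corollary 8** *For every such family and every $\varepsilon\le\alpha/(\sqrt d\log(\rho/\alpha))$, the sample complexity of both $\beta$-separation and $\beta$-accurate confidence sets is $\Theta\big(\sqrt{s(d+s)}/(\alpha\varepsilon)\big)$.*

## 4. The Envelope T-Mechanism

To treat arbitrary families at all $\varepsilon\le1$, we need a Hilbert space embedding of the clipped divergence. The clipped logarithm itself provides one. Define
$$\Psi_\lambda(P)(x,u)=\lambda^{-1/2}\Big[\log\frac{p(x)}u\Big]_0^\lambda,\qquad(x,u)\in\mathbb S\times(0,\infty).$$

**Lemma 9** *For all $P,Q$ and $\lambda\in(0,1]$,*
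$$\tfrac16D_\lambda(P,Q)\le\|\Psi_\lambda(P)-\Psi_\lambda(Q)\|_2^2\le D_\lambda(P,Q).$$

The proof is in Appendix B.

### 4.1. Finite families

Let $|\mathcal P|=m$, and let $L,\lambda$ be as in (1). We use the score of the T-mechanism, but we clip at $\lambda$ instead of $\varepsilon$. For $Q,R\in\mathcal P$, put
$$\psi_{R,Q}=\Big[\log\frac{dR}{dQ}\Big]_{-\lambda}^\lambda,\qquad\phi_{R,Q}=\psi_{R,Q}-\tfrac12\big(\mathbb E_R\psi_{R,Q}+\mathbb E_Q\psi_{R,Q}\big),$$
where $dR/dQ$ is the ratio of densities and $\log(0/0)=0$. Define
$$T(Q;\mathcal S)=\frac1{2\lambda}\max_{R\in\mathcal P}\sum_{i=1}^n\phi_{R,Q}(S_i).$$
The *envelope T-mechanism* is (M.1) with this score, with $\Theta$ the set of all distributions, and with
$$\Theta_0=\mathcal P,\qquad\ell=L,\qquad\Psi=\frac{\Psi_\lambda}{1320\sqrt{L/n}}.\tag{M.2}$$

**Theorem 10** *The envelope T-mechanism is $\varepsilon$-DP. Suppose $\mathcal S\sim P^n$, where $\|P-P_0\|_{\rm TV}\le L/(n\lambda)$ for some $P_0\in\mathcal P$. Then $\Pr[P\in\hat C]\ge1-2\beta$, and*
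$$\Pr[Q\in\hat C]\le2\beta\qquad\text{for every distribution }Q\text{ with }D_\lambda(P,Q)\ge CL/n.$$

The proof uses a concentration bound of the kind proved by Asi et al. (2024). We prove the form we need in Appendix D.

**Lemma 11** *In the setting of Theorem 10, with probability at least $1-\beta$,*
$$\sum_{i=1}^n\phi_{P_0,Q}(S_i)\ge\frac n4D_\lambda(P_0,Q)-11L\qquad\text{for all }Q\in\mathcal P.$$

**Proof of Theorem 10** Taking $R=Q$ shows that $T\ge0$. Each $\phi_{R,Q}$ takes values in an interval of length $2\lambda$, so (C1) holds and the mechanism is private.

Assume the event of Lemma 11. Since $\phi_{R,P_0}=-\phi_{P_0,R}$,
$$2\lambda T(P_0;\mathcal S)\le11L,\qquad2\lambda T(Q;\mathcal S)\ge\frac n4D_\lambda(P_0,Q)-11L.$$
The choice of $\lambda$ gives $2\lambda r=1000\lambda\sqrt{sL}/\varepsilon\le1000L$. Hence every $Q\in\mathcal N$ has $D_\lambda(P_0,Q)\le4088L/n$. Also $D_\lambda(P,P_0)\le2\lambda\|P-P_0\|_{\rm TV}\le2L/n$.

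By Lemma 9 and the triangle inequality, $\|\Psi_\lambda(Q)-\Psi_\lambda(P)\|\le66\sqrt{L/n}$ for $Q\in\mathcal N$. As $|\mathcal N|\le m\le e^L$, condition (C2) holds with $a^\star=P$.

Finally, if $D_\lambda(P,Q)\ge6\cdot2640^2L/n$, then Lemma 9 gives $\|\Psi(P)-\Psi(Q)\|\ge2$. Apply Theorem 6. ■

To read the rate, fix $\beta$ and a pair, and compare with the $1/D_\varepsilon$ samples of a test built for that pair. Theorem 10 multiplies this sample size by a factor of order $\log m\cdot D_\varepsilon/D_\lambda$. The factor is $\log m$ if the log likelihood ratio is bounded by $\varepsilon$. It is $\sqrt{\log m}$ if $\lambda<1$ and the log likelihood ratio has magnitude at least $\lambda$ wherever it is nonzero. Theorem 4 matches both extremes and everything between them.

### 4.2. Unbounded families

Theorem 10 allows $P$ and $Q$ to lie outside the finite family, so we may run the mechanism on a cover.

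**Corollary 12** *Suppose $\mathcal P$ has a $1/n$-cover in total variation of size $m$. There is an $\varepsilon$-DP confidence set for $\mathcal P$ that is $2\beta$-accurate for all pairs satisfying (2). These include all pairs at total variation distance at least $\alpha$ once*
$$n\ge C\Big(\frac L{\alpha^2}+\frac{\sqrt{Ls}}{\alpha\varepsilon}\Big).$$

**Proof** Apply Theorem 10 to the cover, noting that $1/n\le L/(n\lambda)$. The second claim follows from $D_\lambda\ge\alpha\min\{\alpha,\lambda\}$, which is Lemma 17(b). ■

### 4.3. Implications to local estimation

The local modulus of Asi et al. (2024) is
$$\omega_u(\delta,P;\mathcal Q)=\sup\{|\theta(Q)-\theta(P)|:Q\in\mathcal Q,\ D_u(P,Q)\le\delta\}.$$
Consider an analyst who has a functional $\theta$ and a subfamily $\mathcal Q\subset\mathcal P$ of size $k$ containing the truth. Neither is known to the curator, and $\mathcal Q$ is chosen independently of the release. The analyst picks any $\hat P\in\hat C\cap\mathcal Q$. A union bound over $\mathcal Q$ in Theorem 10 gives the following.

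**Corollary 13** *With probability at least $1-2k\beta$, such a $\hat P$ exists and*
$$|\theta(\hat P)-\theta(P)|\le\omega_\lambda(CL/n,P;\mathcal Q).$$

For $2\le k\le m$, take $\beta=1/(100k)$. One release then serves every such analyst at clipping level
$$\lambda\asymp\min\Big\{1,\ \varepsilon\sqrt{\log m/\log k}\Big\}.$$
At $k=m$ this is the guarantee of the T-mechanism. At $k=2$, the analyst knows exactly what the local minimax benchmark assumes. That analyst receives the guarantee for which the T-mechanism would need a privacy budget up to $\sqrt{\log m}$ times larger.

## 5. Implications to robust statistical estimation

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ that embeds isometrically in $L^1$, such as $\ell_p$ for $1\le p\le2$. Call a deterministic estimator $\hat\theta$ *$(\tau,\alpha,\beta)$-robust* if the following holds for each $P\in\mathcal P$. With probability at least $1-\beta$ over $\mathcal S\sim P^n$, every $\mathcal S'$ within Hamming distance $n\tau$ of $\mathcal S$ has $\|\hat\theta(\mathcal S')-\theta(P)\|\le\alpha$.

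**Theorem 14** *Suppose a $(\tau,\alpha,\beta)$-robust estimator exists and $\varepsilon n\tau\ge500\sqrt{s(2d+s)}$. Then some $\varepsilon$-DP mechanism outputs $\hat C\subset\mathbb R^d$ such that, for every $P\in\mathcal P$,*
$$\Pr[\theta(P)\in\hat C]\ge1-2\beta,\qquad\Pr[b\in\hat C]\le2\beta\quad\text{whenever }\|b-\theta(P)\|\ge3200\alpha.$$

**Proof** Take a maximal $\alpha$-separated subset of $\mathbb R^d$, and use the inverse sensitivity score
$$T(a;\mathcal S)=\min\{d_{\rm ham}(\mathcal S,\mathcal S'):\|\hat\theta(\mathcal S')-a\|\le\alpha\}.$$
Let $\Theta_0$ consist of the points of the subset at which the score is finite. This set does not depend on $\mathcal S$. Condition (C1) holds, and the minimum score is zero.

Put $\ell=2d+s$, so that $r\le n\tau$. On the robustness event, $\mathcal N$ lies within distance $2\alpha$ of $\theta(P)$, and hence $|\mathcal N|\le5^d\le e^\ell$. By (3) we can choose $\Psi$ with $\|\Psi(a)-\Psi(b)\|^2=\|a-b\|/(800\alpha)$. Then (C2) holds with $a^\star=\theta(P)$, and Theorem 6 applies. ■

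For example, take $N(\mu,I_d)$ with $\mu$ ranging over all of $\mathbb R^d$, and let $\tau$ be small. By the VC inequality, the minimum distance estimator over halfspaces (Donoho and Liu, 1988) is $(\tau,C\tau,\beta)$-robust in $\ell_2$ when $n\ge C(d+s)/\tau^2$. So for small $\alpha$,
$$n=O\Big(\frac{d+s}{\alpha^2}+\frac{\sqrt{s(d+s)}}{\alpha\varepsilon}\Big)$$
samples give a pure-DP confidence set of resolution $\alpha$. Uniformly accurate pure-DP point estimation is impossible on this unbounded family. Applying Theorem 5 to the same example shows that the order $\sqrt{s(d+s)}$ in Theorem 14 is optimal.

## Appendix A. Helper Lemmas

The first lemma is due, up to its constant, to Karwa and Vadhan (2018).

**Lemma 15** *For an $\varepsilon$-DP mechanism, $M_P\le\exp(2n\varepsilon\|P-Q\|_{\rm TV})\,M_Q$.*

**Proof** Change the law of one sample at a time. Given an output event, let $f(x)$ be its probability when that sample equals $x$. Privacy gives $\sup f\le e^\varepsilon\inf f$. Therefore
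$$\mathbb E_Pf\le\mathbb E_Qf+\|P-Q\|_{\rm TV}(e^\varepsilon-1)\inf f\le(1+2\varepsilon\|P-Q\|_{\rm TV})\,\mathbb E_Qf.\qquad■$$

Write $\mathrm{BC}(M,M')=\int\sqrt{dM\,dM'}$ for the Bhattacharyya coefficient. It is at least $1-\|M-M'\|_{\rm TV}$, it is multiplicative over products, and it does not decrease under a channel. Cauchy–Schwarz on $E$ and on $E^c$ shows that
$$\beta\text{-separation of }P,Q\quad\Longrightarrow\quad\mathrm{BC}(M_P,M_Q)\le2\sqrt\beta.\tag{7}$$
The next lemma exploits concentration of the output log density, as in the max-information bound of Dwork et al. (2015).

**Lemma 16** *Let $M,M'$ be independent random measures with positive probability densities $f,f'$. Suppose that $\log\mathbb Ef(y)\le\mathbb E\log f(y)+\kappa$ for almost every $y$, and likewise for $f'$. Then*
$$\mathbb E\,\mathrm{BC}(M,M')\ge e^{-\kappa}\,\mathrm{BC}(\mathbb EM,\mathbb EM').$$

**Proof** By Jensen's inequality, $\mathbb E\sqrt f\ge\exp(\frac12\mathbb E\log f)\ge e^{-\kappa/2}\sqrt{\mathbb Ef}$. Multiply by the same bound for $f'$ and integrate. ■

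## Appendix B. Properties of $D_\lambda$

**Proof of Lemma 9** We argue pointwise. By symmetry, fix density values $p>q\ge0$, and let $w=\min\{\log(p/q),\lambda\}$. The integrand of $D_\lambda$ is $(p-q)w$. Put
$$g(u)=[\log(p/u)]_0^\lambda-[\log(q/u)]_0^\lambda,\qquad a=1-q/p,\qquad b=1-e^{-\lambda}.$$
We must compare $\lambda^{-1}\int g^2$ with $(p-q)w$.

The layer-cake formula gives $\int_0^\infty[\log(p/u)]_0^\lambda\,du=\int_0^\lambda pe^{-x}dx=pb$, so $\int g=(p-q)b$. Since $0\le g\le w$ and $b\le\lambda$, we get $\int g^2\le\lambda(p-q)w$.

For the lower bound, $g$ vanishes outside $[qe^{-\lambda},p]$, an interval of length at most $p(a+b)$. Cauchy–Schwarz gives
$$\int g^2\ge\frac{(p-q)^2b^2}{p(a+b)}=(p-q)\,b\,\frac{ab}{a+b}\ge\tfrac12(p-q)\,b\min\{a,b\}.$$
Here $\min\{a,b\}=1-e^{-w}\ge0.6w$ and $b\ge0.6\lambda$. Hence $\int g^2\ge\lambda(p-q)w/6$. ■

**Lemma 17** *Let $u\in(0,1]$.*

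*(a) $D_u(P,Q)\le12\,(D_u(P,R)+D_u(R,Q))$.*

*(b) $D_u(P,Q)\ge\alpha\min\{\alpha,u\}$, where $\alpha=\|P-Q\|_{\rm TV}$.*

*(c) If $P,Q$ are mutually absolutely continuous and $K$ is a channel, then $D_u(KP,KQ)\le8D_u(P,Q)$.*

*(d) If $P'=\frac23P+\frac13Q$ and $Q'=\frac13P+\frac23Q$, then $\frac1{10}D_u(P,Q)\le D_u(P',Q')\le D_u(P,Q)$.*

Part (a) and the comparison function used for (c) appear in Asi et al. (2024). We include proofs to fix the constants.

**Proof** Part (a) follows from Lemma 9.

For (b), let $w=|p-q|/(p+q)$, so that $|\log(p/q)|\ge2w$. Under $(P+Q)/2$ we have $\mathbb Ew=\alpha$, and hence $\mathbb E[w1\{w\ge\alpha/2\}]\ge\alpha/2$. Thus $D_u\ge2\,\mathbb E[w\min\{2w,u\}]\ge\alpha\min\{\alpha,u\}$.

For (c), write $D_u=\int q\,f(p/q)$ with $f(x)=(x-1)[\log x]_{-u}^u$. The function $g(x)=\int_1^x[\log y]_{-u}^u\,dy$ is convex and at most $f$. Keeping only the half of the integral nearest $x$ gives
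$$g(x)\ge\tfrac12|x-1|\min\{u,|\log\tfrac{1+x}2|\}.$$
Now $|\log\frac{1+x}2|\ge\frac14\min\{1,|\log x|\}$. This follows from concavity when $x\ge1$, and from $|\log\frac{1+x}2|\ge\frac{1-x}2$ when $x<1$. So $f/8\le g\le f$, and data processing for the $g$-divergence gives the claim.

For (d), mixing divides $|p-q|$ by three and shrinks the absolute log ratio, which gives the upper bound. With $x=|\log(p/q)|$, the lower bound follows from
$$|\log(p'/q')|\ge\tfrac23w=\tfrac23\tanh(x/2)\ge0.3\min\{x,1\}.\qquad■$$

## Appendix C. Missing proofs for Section 2

### C.1. Proof of Theorem 4

**Splitting the pair.** Replace $P_0,P_1$ by the mixtures of Lemma 17(d). Now $p_1/p_0\in[\frac12,2]$, and $D:=D_\lambda(P_0,P_1)\le L/(1000n)$ still holds. It suffices to prove the theorem for the new pair with $200$ in place of $2000$.

Let $A=\{|\log(p_1/p_0)|\le\lambda\}$ and $f=p_11_A+p_01_{A^c}$. Let $z=\int f\ge\frac12$, and let $R$ have density $f/z$. Since $|x-1|\le2|\log x|$ on $[\frac12,2]$,
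$$\chi:=\chi^2(R\|P_0)=\frac{\mathrm{Var}_{P_0}(f/p_0)}{z^2}\le4\int_A\frac{(p_1-p_0)^2}{p_0}\le8D.$$
Also
$$\delta:=\|R-P_1\|_{\rm TV}\le\tfrac12\big(|1-z|+\|f-p_1\|_1\big)\le\int_{A^c}|p_1-p_0|\le D/\lambda.$$
If $\lambda=1$, then $A^c$ is null and $\delta=0$. Otherwise $\lambda=\varepsilon\sqrt{L/s}$. In both cases,
$$n\chi\le L/125,\qquad n\varepsilon\delta\le\sqrt{Ls}/1000.\tag{8}$$

**Small families.** Suppose $\log m\le40s$, so that $L\le41s$. Take $\mathcal P=\{P_0,P_1\}$. Hölder's inequality gives $\mathrm{BC}(P_0,R)\ge(1+\chi)^{-1/2}$. By Lemma 15 and (8),
$$\mathrm{BC}(M_{P_0},M_{P_1})\ge e^{-n\varepsilon\delta}\,\mathrm{BC}(M_{P_0},M_R)\ge e^{-n\varepsilon\delta-n\chi/2}\ge\beta^{1/4}>2\sqrt\beta.$$
By (7), the pair is not separated.

**The construction.** Now suppose $\log m>40s$. Let $d=\lfloor\frac12\log_2m\rfloor$ and $J=\lfloor\sqrt m\rfloor$. Then $d\ge\frac12\log m\ge20s$ and $L\le3d$.

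For $v\in\{0,1\}^d$, let $U_v$ be the law of $(i,x)$, where $i$ is uniform on $[d]$, and $x\sim R$ if $v_i=0$ and $x\sim P_1$ if $v_i=1$. For $j\in[J]$, let $V_j$ be the product law on $\mathbb S^J$ with $R$ in coordinate $j$ and $P_0$ elsewhere. Put $V_0=P_0^J$. On the disjoint union of the two spaces, define
$$P_{v,j}=\tfrac12U_v+\tfrac12V_j,\qquad\mathcal P=\{P_{v,j}:v\in\{0,1\}^d,\ j\in[J]\}.$$
Thus $|\mathcal P|\le m$.

Call $(v,j)$ and $(v',j')$ *distant* if $j\ne j'$ and $v,v'$ differ in at least $d/4$ coordinates. For a distant pair, project $V_j,V_{j'}$ onto coordinate $j$ and use Lemma 17(c) and (a):
$$D_u(P_{v,j},P_{v',j'})\ge\tfrac18D_u(R,P_1)+\tfrac1{16}D_u(P_0,R)\ge\frac{D_u(P_0,P_1)}{192}.$$
It remains to show that every mechanism fails on some distant pair. Fix a mechanism. Write $M_{v,j}$ for its output law under $P_{v,j}$, and put $\bar M_j=\mathbb E_vM_{v,j}$ for uniform $v$ and $0\le j\le J$.

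**Two indices are hidden.** Generate the data from an $n\times J$ array $Z$ with i.i.d. rows of law $V_j$, as follows. Draw $v$ uniformly. Independently for each $i$, let $S_i$ be row $i$ of $Z$ with probability $\frac12$, and a draw from $U_v$ otherwise. The resulting channel from $Z$ to the output $Y$ does not depend on $j$, and it is $\varepsilon$-DP in the rows.

Work under $j=0$, where all entries of $Z$ are independent. Write $Z_i$ for rows and $Z^j$ for columns. As in McGregor et al. (2010),
$$\sum_{j=1}^JI(Z^j;Y)\le I(Z;Y)\le\sum_{i=1}^nI(Z_i;Y\mid Z_{-i})\le n\varepsilon(e^\varepsilon-1)\le2n\varepsilon^2.$$
The first two inequalities use independence of the columns and of the rows. The third holds because laws with density ratio in $[e^{-\varepsilon},e^\varepsilon]$ have KL divergence at most $\varepsilon(e^\varepsilon-1)$. So at least two columns satisfy
$$I(Z^j;Y)\le\frac{2n\varepsilon^2}{J-1}\le4m^{-3/8}.$$

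For such a column, let $W_j=(dR^n/dP_0^n)(Z^j)$. Then $\bar M_j=\mathbb E[W_j\,\mathrm{Law}(Y\mid Z^j)]$. By (8), $\mathbb EW_j^2=(1+\chi)^n\le m^{1/8}$. Cauchy–Schwarz and Pinsker's inequality give
$$\|\bar M_j-\bar M_0\|_{\rm TV}\le\Big(\mathbb EW_j^2\cdot\tfrac12I(Z^j;Y)\Big)^{1/2}\le\sqrt2\,m^{-1/8}\le\tfrac1{20}.$$
We obtain $j\ne j'$ in $[J]$ with $\mathrm{BC}(\bar M_j,\bar M_{j'})\ge0.9$.

**The bits are hidden.** Flipping one bit of $v$ moves $P_{v,j}$ by $\delta/(2d)$ in total variation. By Lemma 15, it changes the log density of $M_{v,j}$ by at most $n\varepsilon\delta/d$ almost everywhere. By (5) and (8), Lemma 16 applies with
$$\kappa=\frac{(n\varepsilon\delta)^2}{8d}\le\frac s4.$$
For independent uniform $v,v'$, we conclude that
$$\mathbb E\,\mathrm{BC}(M_{v,j},M_{v',j'})\ge0.9\,\beta^{1/4}.$$
By Hoeffding's inequality, the pair fails to be distant with probability at most $e^{-d/8}\le\beta$. If every distant pair were $\beta$-separated, (7) would bound the expectation by $2\sqrt\beta+\beta$. This is less than $0.9\beta^{1/4}$ for $\beta\le1/100$, a contradiction. ■

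### C.2. Proof of Theorem 5

First suppose $d<11s$. Choose $h$ with $\|h\|_1=2\alpha$, so that $\alpha\le\|P_h-P_0\|_{\rm TV}\le4\alpha$. Separation and Lemma 15 give $1-\beta\le e^{8n\varepsilon\alpha}\beta$. Hence $n\varepsilon\alpha\ge s/9$, which suffices.

Now suppose $d\ge11s$. By the theorem of Lewis (1978), $X$ has a basis $f_1,\dots,f_d$ such that, with $H=(\sum_if_i^2)^{1/2}$,
$$\int_{\{H>0\}}\frac{f_if_j}H=1\{i=j\}.$$
In particular, $\int H=d$. For $z\in\mathbb R^d$, put $h_z=\sum_iz_if_i$. Cauchy–Schwarz gives $\|h_z\|_1\le\sqrt d\,\|z\|_2$. For a standard Gaussian vector $g$, we have $\mathbb E\|h_g\|_1=\sqrt{2/\pi}\,d$.

Let $\Pi$ be the radial retraction of $X$ onto the ball of radius $\rho$, which is $2$-Lipschitz. Define the random distribution
$$Q_g=P_{\Pi(4\alpha h_g/d)}.$$
For independent copies $g,g'$, (4) gives
$$\Pr\big[\|h_g-h_{g'}\|_1\le d/2\big]\le e^{-d/11},\qquad\Pr\big[\|h_g\|_1>2d\big]\le e^{-d/2}.$$
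So, with probability at least $1-3e^{-d/11}\ge1-3\beta$, the retraction moves neither point and $\|Q_g-Q_{g'}\|_{\rm TV}\ge\alpha$. By (7),
$$\mathbb E\,\mathrm{BC}(M_{Q_g},M_{Q_{g'}})\le2\sqrt\beta+3\beta\le\beta^{1/4}.$$

On the other hand, $g\mapsto Q_g$ is $16\alpha/\sqrt d$-Lipschitz in total variation. By Lemma 15, the log density of $M_{Q_g}$ with respect to $M_{P_0}$ is $32n\varepsilon\alpha/\sqrt d$-Lipschitz in $g$. To make this hold outside a single null set, choose the densities for rational $g$ and extend by continuity.

By (4), Lemma 16 applies with $\kappa=512(n\varepsilon\alpha)^2/d$. The two mean measures coincide, so the expectation above is at least $e^{-\kappa}$. Hence $\kappa\ge s/4$, which gives $n\varepsilon\alpha\ge\sqrt{ds/2048}$. ■

## Appendix D. Proof of Lemma 11

Fix $Q$, and abbreviate $\psi=\psi_{P_0,Q}$, $\phi=\phi_{P_0,Q}$, $D=D_\lambda(P_0,Q)$ and $\eta=\|P-P_0\|_{\rm TV}$. By definition, $\mathbb E_{P_0}\phi=D/2$.

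Pointwise, $|p_0-q|\ge p_0(1-e^{-|\psi|})\ge p_0|\psi|/2$, because $|\psi|\le1$. Multiplying by $|\psi|$ and integrating gives $\mathbb E_{P_0}\psi^2\le2D$. Passing from $P_0$ to $P$,
$$\mathbb E_P\phi\ge D/2-2\lambda\eta,\qquad\sigma^2:=\mathrm{Var}_P(\phi)\le2D+\lambda^2\eta.$$

We have $|\phi-\mathbb E_P\phi|\le2$, and $e^x\le1+x+x^2$ for $|x|\le1$. Thus $\mathbb E_P\exp(-(\phi-\mathbb E_P\phi)/8)\le e^{\sigma^2/64}$. By Markov's inequality, with probability at least $1-e^{-L}$,
$$\sum_{i=1}^n\phi(S_i)\ge n\,\mathbb E_P\phi-\frac{n\sigma^2}8-8L\ge\frac{nD}4-3n\lambda\eta-8L\ge\frac{nD}4-11L.$$
A union bound over the $m$ choices of $Q$ has total failure probability $me^{-L}=\beta$. ■
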